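\documentclass{article}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\W{\mathcal{W}}
\def\g{\mathfrak{g}}
\def\pr{\mbox{\rm Pr}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Fast Escape of Incremental Algorithms from Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study algorithms that take one small step per i.i.d.\ data point, such as stochastic gradient descent and the PCA updates of Krasulina and Oja. When is the randomness of the data enough to move such an algorithm away from an unstable equilibrium, wherever it starts? Existing guarantees need the noise to have a component along an unstable direction. We show that it suffices for some Lie bracket of the update fields to have one, even if the data take only finitely many values. With step size $\gamma$, escape then takes at most $(\alpha+o(1))\gamma^{-1}\ln(1/\gamma)$ steps, for an explicit constant $\alpha$ determined by the brackets. For every family of update fields, there is an algorithm showing that neither the condition nor the constant can be improved. One consequence is that incremental PCA converges from every starting point if and only if the data are not confined to two orthogonal subspaces.
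\end{abstract}

\section{Introduction}

Incremental algorithms for non-convex problems have equilibria other than the one they are meant to find. Principal component analysis (PCA) is the standard example. Given samples $X_n\in\R^d$ with mean zero and covariance $A$, the updates of Krasulina \cite{K69} and Oja \cite{O82} are
\begin{align}
V_n &= V_{n-1}+\gamma_n\left(X_nX_n^T-\frac{(V_{n-1}\cdot X_n)^2}{\|V_{n-1}\|^2}I\right)V_{n-1}, \tag{Krasulina}\\
V_n &\propto (I+\gamma_nX_nX_n^T)V_{n-1}. \tag{Oja}
\end{align}
The target is the top eigenvector of $A$, but every eigenvector is an equilibrium. Balsubramani, Dasgupta and Freund \cite{BDF13} proved finite-sample rates for these updates from a uniformly random start. They also showed that some such precaution is needed: there is a distribution on which both methods, started at a data point, can remain at the wrong eigenvector forever.

In their example the updates preserve a subspace that misses the target. At the other extreme, the theorems of Pemantle \cite{P90} and of Brandi\`ere and Duflo \cite{BD96} say that an unstable equilibrium is avoided if the noise there pushes directly along an unstable direction. Many simple problems lie between these two cases. This paper settles what happens to them, for general smooth incremental algorithms.

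The answer is that noise also acts indirectly, through Lie brackets of the update fields. A single bracket with an unstable component forces escape, and the brackets determine how long this takes. If there is no such bracket, the fields are analytic and the equilibrium is hyperbolic, then it is a sink within an invariant submanifold. In this sense the example of \cite{BDF13} exhibits the only obstruction.

\subsection{The algorithm}

We consider any procedure of the following form, on Euclidean space or, in local coordinates, on a manifold.
\begin{enumerate}
\item {\bf Initialization.} Choose an arbitrary point $\theta_0$.
\item For $n=1,2,\ldots$, draw a data point $X_n$ and perform the {\bf update step}
\begin{equation}
\theta_n=\theta_{n-1}+\gamma_nH_{X_n}(\theta_{n-1})+\gamma_n^2R(\theta_{n-1},X_n,\gamma_n). \label{eq:alg}
\end{equation}
\end{enumerate}
We call the $H_x$ the update fields. Their mean is $h=\E H_X$, and $\xi_x=H_x-h$ are the noise fields. We write $\gamma=\gamma_1$, and measure time by $t_n=\gamma_1+\cdots+\gamma_n$. Stochastic gradient descent (SGD) is the case $H_x=-\nabla f_x$, $R=0$. The Krasulina and Oja updates, viewed as acting on directions, share the fields $H_x(v)=(x\cdot v)x-(x\cdot v)^2v$ and differ only in $R$.

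We say that the algorithm \emph{follows its fields} if $\theta_n$ is obtained by flowing from $\theta_{n-1}$ along $H_{X_n}$ for a time $\gamma_n+O(\gamma_n^2)$. Every family of fields has such an algorithm. Both PCA updates are of this kind (Section~\ref{sec:pca}). The property is used only in our lower bounds.

\subsection{Initialization}
\label{sec:example}

In the example of \cite{BDF13}, each data point is a multiple of a coordinate vector $e_i$. Let us allow two nonzero coordinates. Fix a connected graph on $\{1,\ldots,d\}$, pick the edge $\{i,j\}$ with probability $\pi_{ij}>0$, and set $X=\pm e_i\pm e_j$ with independent fair signs. Then $A$ is diagonal, with entries $a_i=\sum_j\pi_{ij}$.

Suppose the estimate is at $e_j$. The unstable directions are the $e_i$ with $a_i>a_j$, while the noise points only toward the neighbors of $j$. For instance, a path with edge probabilities $0.3,0.1,0.1,0.5$ has
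$$A=\mbox{diag}(0.3,\ 0.4,\ 0.2,\ 0.6,\ 0.5).$$
At $e_2$ the noise lies entirely in the stable directions $e_1$ and $e_3$, so the classical theorems do not apply. Nevertheless one expects the estimate to leave, because a fluctuation toward $e_3$ can be passed on to $e_4$ by a later data point.

\subsection{The escape exponent}

A rough calculation suggests how long this takes. In one unit of time, or $1/\gamma$ steps, the neighbors of $j$ acquire coordinates of size $\gamma^{1/2}$. Their own neighbors acquire coordinates of size $\gamma$, and a vertex $i$ at distance $m$ gets $\gamma^{m/2}$. The drift then multiplies this by $e^{(a_i-a_j)t}$. So the estimate should leave at time
\begin{equation}
\min_{i:\,a_i>a_j}\ \frac{\dist(i,j)}{2(a_i-a_j)}\ \ln\frac1\gamma. \label{eq:graph}
\end{equation}

In general, the role of graph distance is played by the Lie bracket $[Y,Z]=(\nabla Z)Y-(\nabla Y)Z$. Fix an equilibrium $p$, meaning $h(p)=0$, and let $J=\nabla h(p)$. Consider $h$, the $\xi_x$, and all their iterated brackets. Let $\g_m$ be the span of those in which noise fields occur at most $m$ times; $h$ may occur any number of times. Define
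$$E_m=\{Z(p):Z\in\g_m\},\qquad E_\infty=\bigcup_mE_m.$$
Each $E_m$ is invariant under $J$, since $[Z,h](p)=JZ(p)$. Let $\Lambda_m$ be the largest real part of an eigenvalue of $J$ on $E_m$, or $-\infty$ if $E_m=\{0\}$. The \emph{escape exponent} of $p$ is
$$\alpha=\min_{m:\,\Lambda_m>0}\ \frac{m}{2\Lambda_m},$$
with $\alpha=\infty$ if no $\Lambda_m$ is positive.

Every Taylor polynomial of $h$ at $p$ is a linear combination of those of the $H_x$. So $E_\infty$ is just the set of values at $p$ of the Lie algebra generated by the update fields, and $\alpha<\infty$ exactly when one of these values has an unstable component.

\subsection{Resampled trajectories}

The calculation above is hard to justify directly. For $m>2$, the effect of size $\gamma^{m/2}$ is smaller than the accumulated second-order terms in (\ref{eq:alg}). The starting point may be chosen to cancel it. And the data may be discrete, so that $\theta_n$ has no density.

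Our approach is to select up to $m$ short blocks of the data and draw a second version of each. Running the algorithm on all combinations of versions gives up to $2^m$ trajectories. An alternating sum over them cancels every effect that does not involve all the blocks, and what remains can detect the bracket. The alternating moments of the trajectories obey a nearly linear recurrence, which forces them to grow exponentially. Hence the trajectories cannot all stay near $p$, and the Cauchy--Schwarz inequality turns this into a statement about a single run.

\subsection{Main result}

Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] The $X_n$ are i.i.d., and the support $\X$ of their law is a compact metric space. The index $x$ always ranges over $\X$.
\item[(A2)] $H_x(\theta)$ is smooth in $\theta$, and it and its derivatives are continuous in $(\theta,x)$.
\item[(A3)] $R$ is smooth in $\theta$. It and each of its derivatives are locally bounded, uniformly over $x$ and over small step sizes.
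\item[(A4)] The step sizes satisfy $0\le 1/\gamma_{n+1}-1/\gamma_n\le K$, for a fixed constant $K$.
\end{enumerate}
The last condition allows constant steps, as well as $\gamma_n=c/(n+n_o)^a$ with $0<a\le1$. Let $\tau_\epsilon=\inf\{t_n:\|\theta_n-p\|\ge\epsilon\}$.

\begin{thm}
Let $p$ be an equilibrium with escape exponent $\alpha$.
\begin{enumerate}
\item[(a)] Suppose $\alpha<\infty$. For any $\eta,\delta>0$ there is $\epsilon>0$ such that, for every starting point and all step sizes with $\gamma\le\epsilon$,
$$\pr\big(\tau_\epsilon\le(\alpha+\eta)\ln(1/\gamma)\big)\ \ge\ 1-\delta.$$
\item[(b)] Suppose the algorithm follows its fields and $\theta_0=p$. For any $0<a<\alpha$ there are $\zeta,C>0$ such that, for all small $\gamma$,
$$\pr\big(\|\theta_n-p\|\le C\gamma^\zeta\mbox{\rm\ whenever }t_n\le a\ln(1/\gamma)\big)\ \ge\ 1-C\gamma^\zeta\ln(1/\gamma).$$
If $\Lambda_2$ is the largest real part of any eigenvalue of $J$, this holds whether or not the algorithm follows its fields.
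\end{enumerate}
\label{thm:main}
\end{thm}

Thus $\alpha\ln(1/\gamma)$ is the exact worst-case escape time among algorithms with the given update fields. The equilibrium need not be isolated or hyperbolic. For vanishing step sizes there is an almost-sure counterpart.

\begin{thm}
\begin{enumerate}
\item[(a)] Suppose $\gamma_n\to0$. From every starting point, with probability one, $\theta_n$ does not converge to any equilibrium whose escape exponent is finite.
\item[(b)] Suppose the $H_x$ are analytic, $J$ has no eigenvalue on the imaginary axis, and $\alpha=\infty$. Then there is a submanifold through $p$ to which every $H_x$ is tangent and on which $p$ is a sink of $h$. An algorithm that follows its fields and starts at $p$ converges to $p$ with probability $1-O(\sum_n\gamma_n^2)$.
\end{enumerate}
\label{thm:as}
\end{thm}

\subsection{Related work}

Pemantle \cite{P90} proved nonconvergence to unstable equilibria when the noise is present in all directions. Brandi\`ere and Duflo \cite{BD96} required only a component in the unstable subspace; Raimond and Tarr\`es \cite{RT23} corrected and extended that theorem. These results allow general martingale noise and need much less smoothness than ours. In the present setting, the weakest of their noise conditions amounts to $\Lambda_1>0$. Finite-time bounds for SGD likewise inject noise \cite{GHJY15} or assume that it is correlated with negative curvature \cite{DKLH18}.

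A second line of work relies on a generic starting point. It covers gradient descent \cite{LSJR16,MB26} and, recently, stochastic methods with no excitation condition \cite{QMMZ26}. The global rates for incremental PCA in \cite{BDF13,JJKNS16,AL17} also use a random start. Such results say nothing about a prescribed or data-dependent start. The role of invariant sets in trapping SGD has been emphasized in \cite{CKYG23}.

For diffusions with nondegenerate noise, Kifer \cite{K81} found the escape time from a hyperbolic equilibrium. His formula corresponds to the case where $E_1$ is the whole space. For degenerate diffusions, H\"ormander's bracket condition \cite{H67} yields a density, and estimates of this kind have been combined with instability to obtain logarithmic escape times \cite{BBCL24}. That route is not available for discrete data. We do not know of an earlier bracket criterion for the avoidance of unstable equilibria by (\ref{eq:alg}), or of the formula for $\alpha$.

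Several of our tools are borrowed. The decoupling inequality is that of Costello, Tao and Vu \cite{CTV06}, and linearizing a flow through its action on polynomials goes back to Carleman. The lower bound uses the graded coordinates of control theory \cite{BS90,B96}.

\section{Outline of proof}

We describe the proof of Theorem~\ref{thm:main} here, and prove the lemmas in the appendix.

Suppose part (a) fails for some $\eta,\delta$. Then there is a sequence of starting points and step sizes, with $\gamma\le\epsilon\to0$, for which
\begin{equation}
\pr\big(\tau_\epsilon>(\alpha+\eta)\ln(1/\gamma)\big)>\delta. \label{eq:stay}
\end{equation}
Until Section~\ref{sec:lower}, asymptotic notation refers to this sequence. As usual, $o_P$ and $O_P$ denote bounds in probability.

Take $p=0$. We may multiply $H$ and $R$ by a fixed cutoff equal to one near $0$, so that they have compact support. Write $\|\cdot\|_q$ for the $C^q$ norm and $\phi_s$ for the flow of $h$. A vector field acts on functions by $Yf=\nabla f\cdot Y$.

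We also fix some constants. Choose $m$ with $\alpha=m/(2\Lambda_m)$. Let $\beta_o>0$ be smaller than every positive real part of an eigenvalue of $J$, and set
$$\zeta=\min(1/5,\ \beta_o\eta/6),\qquad N=\lceil m/\zeta\rceil,\qquad T=\lfloor(\alpha+\eta/2)\ln(1/\gamma)\rfloor.$$

\subsection{The effect of resampling one block}

A run of consecutive updates defines a random map from the state before it to the state after it. A \emph{block} is a run of $\ell=\lfloor1/(\gamma\ln(1/\gamma))\rfloor$ updates. It lasts for time $o(1)$, and its fluctuations have size
$$b=\gamma\sqrt\ell=\gamma^{1/2+o(1)}.$$

\begin{lem}
Fix any $q$ and $S$.
\begin{enumerate}
\item[(a)] The map $\Phi$ of a run of duration $s\le S$ satisfies $\|\Phi-\phi_s\|_q=o_P(1)$, simultaneously for all such runs that end by time $(\alpha+\eta)\ln(1/\gamma)$.
\item[(b)] Let $\Phi$ be the map of a block, and $\Phi'$ the map obtained by replacing its data $X_n$ with independent copies $X_n'$. Put $G=b^{-1}\sum_n\gamma_n(\xi_{X_n'}-\xi_{X_n})$, summed over the block. Then
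$$\|\Phi-\id\|_q=o(1),\qquad\|G\|_q=O_P(1),\qquad\|b^{-1}(\Phi'-\Phi)-G\|_q=o_P(1).$$
\end{enumerate}
\label{lemma:maps}
\end{lem}

\subsection{From brackets to moments}

Let $\cP_k$ be the space of linear functionals on smooth functions that depend only on derivatives of order at most $k$ at $0$. It is the dual of the polynomials of degree at most $k$. Examples are the evaluation $\delta_0$ and the directional derivatives $\partial_v$.

For a vector field $Y$, define $(Y^*\mu)(f)=\mu(Yf)$. This maps $\cP_k$ into $\cP_{k+1}$. Because $h(0)=0$, the operator $L=h^*$ preserves each $\cP_k$, and
$$(e^{sL}\mu)(f)=\mu(f\circ\phi_s),\qquad L\delta_0=0,\qquad L\partial_v=\partial_{Jv}.$$
Choose $0<\lambda<\Lambda_m$ such that
\begin{equation}
\lambda(\alpha+\eta/2)>m/2 \label{eq:lambda}
\end{equation}
and no eigenvalue of $L$ on $\cP_N$ has real part $\lambda$. Split $\cP_N=\U\oplus\cS$ into the spectral subspaces of $L$ with real parts above and below $\lambda$. A superscript $\U$ denotes the component in $\U$.

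\begin{lem}
There are $1\le r\le m$ and $s_1,\ldots,s_{r-1}>0$ such that the multilinear map
$$w(Y_1,\ldots,Y_r)=Y_r^*\,e^{s_{r-1}L}\,Y_{r-1}^*\cdots e^{s_1L}\,Y_1^*\,\delta_0$$
satisfies $w(\xi_{x_1},\ldots,\xi_{x_r})^\U\ne0$ for some $x_1,\ldots,x_r$.
\label{lemma:word}
\end{lem}

This lemma tells us where to resample. Take $r$ blocks, the first beginning at step $1$, separated by runs of durations $s_i+O(\gamma)$. Draw a second version of each block, and let $G_1,\ldots,G_r$ be the fields of Lemma~\ref{lemma:maps}(b). For $\sigma\in\{0,1\}^r$, trajectory $\sigma$ uses the second version of block $i$ when $\sigma_i=1$. All the trajectories share $\theta_0$ and the data outside the blocks.

Let $\Omega'$ be the event that all $2^r$ trajectories remain in the $\epsilon$-ball up to time $(\alpha+\eta)\ln(1/\gamma)$. If $B$ is any event and $B'$ is the same event with one block resampled, then
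$$\pr(B\cap B')=\E\big[\pr(B\mid\mbox{all other data})^2\big]\ge\pr(B)^2.$$
Applying this once per block to (\ref{eq:stay}) gives
\begin{equation}
\pr(\Omega')\ge\delta^{2^r}. \label{eq:decouple}
\end{equation}
We will contradict this by showing that $\pr(\Omega')\to0$.

Divide the time after the last block into \emph{epochs} of duration $1+O(\gamma)$. Let $\theta^\sigma(j)$ be the state of trajectory $\sigma$ after $j$ epochs, and let $y^\sigma_j=\theta^\sigma(j)-\theta^0(j)$. The alternating moments $M_j\in\cP_N$ are defined, on polynomials $f$ of degree at most $N$, by
$$M_j(f)=b^{-r}\sum_\sigma(-1)^{r-|\sigma|}f(y^\sigma_j).$$
On $\Omega'$ there is the trivial bound
\begin{equation}
\|M_T\|=O(b^{-r})\le\gamma^{-m/2-o(1)}. \label{eq:trivial}
\end{equation}

\begin{lem}
Let $w=w(G_1,\ldots,G_r)$. On $\Omega'$ we have $M_0=w+o_P(1)$. Moreover, both $\|w\|$ and $1/\|w^\U\|$ are $O_P(1)$.
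\label{lemma:start}
\end{lem}

\subsection{Epochs of exponential growth}

The next lemma is a standard invariant cone argument. We use it twice, first for the differences $y_j^\sigma$ and then for the moments $M_j$.

\begin{lem}
Let $B$ be a matrix with no eigenvalue of real part $\lambda'>0$. Let $y^+$ denote the spectral projection of $y$ for the eigenvalues with larger real part. For each $\chi>0$ there is $c>0$ with the following property. If $\|y_0^+\|\ge\chi\|y_0\|$ and
$$y_{j+1}=(e^B+\Delta_j)y_j+u_j,\qquad\|\Delta_j\|\le c,\qquad\|u_j\|\le c\|y_0^+\|$$
for $0\le j<k$, then $\|y_k\|\ge c\,e^{\lambda'k}\|y_0^+\|$.
\label{lemma:cone}
\end{lem}

The first use shows that trajectories which all remain in the ball must be polynomially close to one another.

\begin{lem}
On $\Omega'$, outside an event of probability $o(1)$, we have $\|y_j^\sigma\|=O(\gamma^\zeta)$ for all $\sigma$ and all $j\le T$.
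\label{lemma:close}
\end{lem}

Moments of degree above $N$ are then negligible, even after division by $b^r$. This closes the recurrence.

\begin{lem}
On $\Omega'$, uniformly for $j<T$, we have $M_{j+1}=(e^L+o_P(1))M_j+o_P(1)$.
\label{lemma:recurrence}
\end{lem}

We can now finish the proof of Theorem~\ref{thm:main}(a). Fix any $\delta'>0$. By Lemma~\ref{lemma:start}, there is $\chi>0$ such that $\|M_0^\U\|\ge\chi\max(1,\|M_0\|)$ on $\Omega'$, outside an event of probability $\delta'+o(1)$. Outside a further event of probability $o(1)$, Lemmas~\ref{lemma:cone} and \ref{lemma:recurrence} give $\|M_T\|\ge c\chi e^{\lambda T}$. By (\ref{eq:lambda}), this is incompatible with (\ref{eq:trivial}) once $\gamma$ is small. Thus $\pr(\Omega')\le\delta'+o(1)$ for every $\delta'$, contradicting (\ref{eq:decouple}).

\subsection{The matching lower bound}
\label{sec:lower}

For Theorem~\ref{thm:main}(b) we need coordinates in which a general algorithm resembles the graph example. Suppose coordinates $z_i$ are given positive integer weights $w_i$. The monomial $z^\nu$ then has weight $\sum_i\nu_iw_i$. A function has \emph{order at least $k$} if its Taylor series at $0$ contains no monomial of weight less than $k$.

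\begin{lem}
For any $N\ge1$ there are smooth coordinates $z_i$ centered at $p$, with weights $w_i\in\{1,\ldots,N+1\}$, such that:
\begin{itemize}
\item For $k\le N$, the coordinate directions of weight at most $k$ span $E_k$.
\item The $i$th component of $h$ has order at least $w_i$, and that of each $\xi_x$ has order at least $w_i-1$.
\end{itemize}
\label{lemma:coords}
\end{lem}

We then measure $z_i$ in units of $\rho^{w_i}$, where $\rho$ starts just above $\gamma^{1/2}$ and grows at an exponential rate above $1/(2\alpha)$. In these units the origin is stable and the noise is small, so a quadratic potential function completes the argument (Appendix~\ref{app:lower}).

\section{Consequences for gradient descent and PCA}
\label{sec:pca}

When $h=-\nabla f$, the matrix $-J$ is the Hessian of $f$. Theorem~\ref{thm:as}(a) then says that, almost surely, the Hessian at a limit of SGD is positive semidefinite on $E_\infty$. No nondegeneracy of the noise is assumed. The following global version adds a known argument for the existence of the limit \cite{T15}.

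\begin{thm}
Suppose the state space is a compact analytic Riemannian manifold, $h=-\nabla f$ with $f$ analytic, and $\gamma_n=c/(n+n_o)$. Suppose that at each critical point, the update fields and their iterated brackets span the tangent space. Then from every starting point, $\theta_n$ converges almost surely to a critical point with positive semidefinite Hessian.
\label{thm:sgd}
\end{thm}

For PCA the bracket condition has a simple meaning. Call the distribution of $X$ \emph{split} if its support lies in $E\cup E^\bot$ for some subspace $E$ other than $\{0\}$ and $\R^d$. Oja's method for the top $k$ eigenvectors maintains a $k$-dimensional subspace and multiplies it by $I+\gamma_nX_nX_n^T$.

\begin{thm}
Let $X$ be bounded, let $A$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_d>0$ with $\lambda_k>\lambda_{k+1}$, and let $\gamma_n=c/(n+n_o)$. For Oja's method, and for Krasulina's when $k=1$, the following are equivalent.
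\begin{enumerate}
\item[(i)] The distribution is not split.
\item[(ii)] From every starting subspace, the estimate converges almost surely to the top $k$-dimensional eigenspace.
\item[(iii)] It does so when started at the span of the first $k$ linearly independent points of a preliminary sample.
\end{enumerate}
\label{thm:pca}
\end{thm}

So the data-dependent initialization considered in \cite{BDF13} fails only on distributions with the same orthogonal structure as the example given there.

Both PCA updates follow their fields. The flow of $H_x$ is multiplication by $e^{sxx^T}$, and $I+\gamma xx^T=e^{sxx^T}$ for $s=\ln(1+\gamma\|x\|^2)/\|x\|^2$. Krasulina's update at a unit vector $v$ gives the same direction as Oja's with step $\gamma/(1-\gamma(v\cdot x)^2)$. Hence both parts of Theorem~\ref{thm:main} apply to them. For the graph distribution, we check in Appendix~\ref{app:graph} that the resulting escape time is exactly (\ref{eq:graph}). In particular, brackets of arbitrarily high order are needed even for PCA.

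\section{Open problems}

Our results are for fixed fields and small steps, and the radius $\epsilon$ in Theorem~\ref{thm:main}(a) is not explicit. It must degrade as a distribution approaches a split one. Can it be bounded usefully in terms of the dimension and the sizes of the brackets?

Second, an algorithm that does not follow its fields can be helped by its second-order terms. It may leave earlier than $\alpha\ln(1/\gamma)$, or leave when $\alpha=\infty$. We have found the worst case over all choices of $R$. What is the exact worst-case escape time for one fixed choice, such as plain SGD?

Finally, resampling relies on the independence of the data. It would be interesting to treat Markovian data and sampling without replacement, and to replace equilibria by unstable periodic orbits.

\newpage
\appendix

\section{The effect of resampling one block}

\subsection{Proof of Lemma~\ref{lemma:maps}}

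Number the steps of a run of duration $s\le S$ from $1$, and let $\Phi_n$ be the composition of the first $n$. By the chain rule, one step multiplies $\nabla^q\Phi_{n-1}$ by $I+O(\gamma_n)$ and adds $O(\gamma_n)$ times a polynomial in lower derivatives. Induction on $q$ and Gronwall's inequality give the deterministic bounds
\begin{equation}
\|\Phi_n-\Phi_{n-1}\|_q=O(\gamma_n),\qquad\|\Phi_n-\id\|_q=O(s). \label{eq:det}
\end{equation}
For maps $\Phi,\Psi$ at bounded $C^q$ distance from the identity, the formula
\begin{equation}
Y\circ\Psi-Y\circ\Phi=\Big(\int_0^1\nabla Y\circ\big(\Phi+u(\Psi-\Phi)\big)\,du\Big)(\Psi-\Phi) \label{eq:mvt}
\end{equation}
shows that $\|Y\circ\Psi-Y\circ\Phi\|_q=O(\|Y\|_{q+1}\|\Psi-\Phi\|_q)$. So for any fields $W_i$ with $W_0=0$, summation by parts gives, in $C^q$,
\begin{align}
\sum_{i\le n}(W_i-W_{i-1})\circ\Phi_{i-1}
&=W_n\circ\Phi_n-\sum_{i\le n}(W_i\circ\Phi_i-W_i\circ\Phi_{i-1})\notag\\
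&=W_n+O\big(s\max_i\|W_i\|_{q+1}\big). \label{eq:parts}
\end{align}
Finally, $\sum_{i\le n}\gamma_i\xi_{X_i}$ is a martingale in a Sobolev Hilbert space that embeds in $C^{q+1}$. Over any fixed range of steps, Doob's inequality yields
\begin{equation}
\max_n\Big\|\sum_{i\le n}\gamma_i\xi_{X_i}\Big\|_{q+1}=O_P\Big(\big(\textstyle\sum_i\gamma_i^2\big)^{1/2}\Big). \label{eq:doob}
\end{equation}

For (a), apply (\ref{eq:doob}) to the whole time horizon, on which $\sum\gamma_i^2=O(\gamma\ln(1/\gamma))=o(1)$. The noise sums over all runs are differences of these partial sums, so they are simultaneously $o_P(1)$. By (\ref{eq:parts}),
$$\Phi_n=\id+\sum_{i\le n}\gamma_i\,h\circ\Phi_{i-1}+o_P(1)\quad\mbox{in }C^q.$$
The flow of $h$, sampled at the same times, satisfies this relation with error $O(\gamma)$. Gronwall's inequality gives (a).

For (b), let $W_n=\sum_{i\le n}\gamma_i(\xi_{X_i'}-\xi_{X_i})$, so that $W_\ell=bG$. By (\ref{eq:doob}), $\max_n\|W_n\|_{q+1}=O_P(b)$. Subtracting the two recursions,
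$$\Phi_n'-\Phi_n=\sum_{i\le n}(W_i-W_{i-1})\circ\Phi_{i-1}+\sum_{i\le n}\gamma_i\big(H_{X_i'}\circ\Phi_{i-1}'-H_{X_i'}\circ\Phi_{i-1}\big)+O(\ell\gamma^2).$$
The block has duration at most $\ell\gamma=o(1)$. So the first sum is $W_n+o_P(b)$, and the second is $o(1)\max_i\|\Phi_i'-\Phi_i\|_q$. Also $\ell\gamma^2=b^2$. Taking the maximum over $n$ gives $\max_n\|\Phi_n'-\Phi_n\|_q=O_P(b)$, and substituting this back gives $\Phi'-\Phi=bG+o_P(b)$. The bound on $\Phi-\id$ is (\ref{eq:det}).

\section{From brackets to moments}

\subsection{Proof of Lemma~\ref{lemma:word}}

Let $\W_k$ be the span of the functionals $f\mapsto(Y_1\cdots Y_jf)(0)$, where $j\ge0$, each $Y_i$ is $h$ or a noise field, and at most $k$ are noise fields. Such a functional vanishes if $Y_1=h$. Thus $\W_m$ is spanned by $\delta_0$ and the elements
\begin{equation}
L^{a_r}\xi_{x_r}^*\cdots L^{a_1}\xi_{x_1}^*\delta_0,\qquad1\le r\le m,\quad a_i\ge0, \label{eq:words}
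\end{equation}
all of which lie in $\cP_m\subset\cP_N$.

Suppose the lemma is false. Then $w(\xi_{x_1},\ldots,\xi_{x_r})\in\cS$ for all $r\le m$, all $x_i$ and all $s_i>0$. Differentiate $a_i$ times in $s_i$, let the $s_i$ tend to $0$, and apply $L^{a_r}$. Since $\cS$ is an $L$-invariant subspace, it contains every element (\ref{eq:words}). It also contains $\delta_0$, because $L\delta_0=0$ and $\lambda>0$. So $\W_m\subset\cS$.

On the other hand, expanding brackets as commutators of operators shows that $\partial_v\in\W_m$ for all $v\in E_m$. On these functionals $L$ acts as $J$, which has an eigenvalue of real part $\Lambda_m>\lambda$ on $E_m$. This is a contradiction.

\subsection{Proof of Lemma~\ref{lemma:start}}

Let $\Phi_i,\Phi_i'$ be the two maps of block $i$, and let $\Psi_i$ be the map of the run between blocks $i$ and $i+1$. Define operators on functions by
$$D_ig=b^{-1}(g\circ\Phi_i'-g\circ\Phi_i),\qquad P_ig=g\circ\Psi_i.$$
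Expanding the product gives the identity
$$b^{-r}\sum_\sigma(-1)^{r-|\sigma|}g(\theta^\sigma(0))=(D_1P_1D_2\cdots P_{r-1}D_r\,g)(\theta_0).$$
By (\ref{eq:mvt}) and Lemma~\ref{lemma:maps}, for each $q$ and simultaneously for all $g$,
$$\|D_ig-G_ig\|_q\le o_P(1)\|g\|_{q+2},\qquad\|P_ig-g\circ\phi_{s_i}\|_q\le o_P(1)\|g\|_{q+1}.$$
Since also $\|G_i\|_q=O_P(1)$, we may replace every $D_i$ by $G_i$ and every $\Psi_i$ by $\phi_{s_i}$, at a total cost of $o_P(1)\|g\|_{3r}$.

Now let $f$ be a monomial, and let $g$ be $f(\,\cdot-\theta^0(0))$ times a fixed cutoff equal to one near $0$. On $\Omega'$ the left side of the identity is $M_0(f)$, and both $\theta_0$ and $\theta^0(0)$ are $o(1)$. Therefore $M_0(f)=w(G_1,\ldots,G_r)(f)+o_P(1)$.

For the second claim, note that $w$ depends on each argument only through its Taylor polynomial of degree $N$ at $0$. Let $\mathcal T$ be the span of these polynomials for the $\xi_x$. The polynomial of $\xi_X$ is bounded and has mean zero. By continuity in $x$ and the definition of $\X$, its covariance is nondegenerate on $\mathcal T$.

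By (A4), $1\le\gamma_n/\gamma_{n+1}\le1+K\gamma_n$. So, after passing to a subsequence, $\gamma_n/\gamma$ tends to a positive constant uniformly over each block. By the central limit theorem, the Taylor polynomials of $G_1,\ldots,G_r$ converge in law to independent nondegenerate Gaussians on $\mathcal T$. By Lemma~\ref{lemma:word}, $w^\U$ is a nonzero polynomial map on $\mathcal T^r$, so its zero set has measure zero. Hence $w$ converges in law, and the $\U$-component of the limit is almost surely nonzero. Every subsequence has a further subsequence of this kind, which proves the claim.

\section{Epochs of exponential growth}

\subsection{Proof of Lemma~\ref{lemma:cone}}

Write $y=y^++y^-$. There are norms on the two spectral subspaces, and $\upsilon>0$, such that
$$|e^By^+|\ge(e^{\lambda'}+\upsilon)|y^+|,\qquad|e^By^-|\le(e^{\lambda'}-\upsilon)|y^-|.$$
Put $|y|=\max(|y^+|,|y^-|)$. By equivalence of norms, $|y_0^+|\ge\chi'|y_0|$ for some $0<\chi'\le1$ depending only on $B$ and $\chi$.

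Suppose inductively that $|y_j^+|\ge\chi'|y_j|$ and $|y_j^+|\ge|y_0^+|$. If $c$ is small enough, then $|\Delta_jy_j+u_j|\le\upsilon|y_j^+|$. It follows that
$$|y_{j+1}^+|\ \ge\ e^{\lambda'}|y_j^+|\ \ge\ \chi'|y_{j+1}^-|.$$
This continues the induction and proves the lemma.

\subsection{Proof of Lemma~\ref{lemma:close}}

Let $\beta=\min(\beta_o,\zeta/(\alpha+\eta))$. Split $y=y^++y^-$ according to the eigenvalues of $J$ with positive and nonpositive real part. Choose a norm $|y|=\max(|y^+|,|y^-|)$ in which $e^J$ has norm strictly less than $e^\beta$ on the second subspace.

Fix $\sigma$ and write $y_j=y_j^\sigma$. Each block separates the trajectories by $O_P(b)$, and the maps involved are uniformly Lipschitz. So $|y_0|=O_P(b)$, which is below $\gamma^{2\zeta}$ with probability $1-o(1)$. During an epoch all trajectories use the same map. Its derivative on the $\epsilon$-ball is $e^J+o_P(1)$, by Lemma~\ref{lemma:maps}(a). Thus on $\Omega'$, uniformly over the time horizon,
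$$y_{j+1}=(e^J+o_P(1))y_j.$$
Discarding an event of probability $o(1)$, we may assume that $|y_0|\le\gamma^{2\zeta}$ and that this error is $o(1)$.

We claim that $|y_j|\le\gamma^{2\zeta}e^{\beta j}$ for all $j\le T$. If $j$ is the first violation, then $|y_j|>e^\beta|y_{j-1}|\ge|y_j^-|$. Hence $|y_j^+|=|y_j|>\gamma^{2\zeta}$. Apply Lemma~\ref{lemma:cone} from epoch $j$, with $B=J$ and $\lambda'=\beta_o$. After $\lceil(2\zeta/\beta_o)\ln(1/\gamma)\rceil$ more epochs, the difference exceeds a positive constant. This happens by time
$$(\alpha+\eta/2+\eta/3)\ln(1/\gamma)+O(1),$$
when both trajectories are still in the $\epsilon$-ball. Since $\epsilon\to0$, that is impossible. The lemma follows from $e^{\beta T}\le\gamma^{-\zeta}$.

\subsection{Proof of Lemma~\ref{lemma:recurrence}}

Let $\Phi$ be the map of epoch $j+1$ and let $\theta=\theta^0(j)$. For a monomial $f$ of degree at most $N$, put $g(y)=f(\Phi(\theta+y)-\Phi(\theta))$. Then $f(y^\sigma_{j+1})=g(y^\sigma_j)$. By Taylor's theorem,
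$$M_{j+1}(f)=M_j(g)+O\big(b^{-r}\max_\sigma\|y_j^\sigma\|^{N+1}\big),$$
where $M_j$ acts on $g$ through its Taylor polynomial. By Lemma~\ref{lemma:close} and $\zeta N\ge m$, the remainder is at most $\gamma^{m/2-o(1)}$, outside an event of probability $o(1)$.

On $\Omega'$ we have $\theta=o(1)$. By Lemma~\ref{lemma:maps}(a), the Taylor polynomial of $g$ is therefore that of $f\circ\phi_1$, up to $o_P(1)$ uniformly in $j$. So $M_j(g)=(e^LM_j)(f)+o_P(1)\|M_j\|$, as required.

\section{The matching lower bound}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lemma:coords}}

Choose fields $Z_i\in\g_{w_i}$ so that, for each $k\le N$, the values $Z_i(0)$ with $w_i\le k$ form a basis of $E_k$. Since $E_0=\{0\}$, the weights are positive. Complete this to a basis $Z_1(0),\ldots,Z_D(0)$ of the whole space with constant fields, which get weight $N+1$. The point with coordinates $z$ is reached from $0$ by flowing along $Z_1$ for time $z_1$, then along $Z_2$ for time $z_2$, and so on. By the inverse function theorem these are local coordinates, and in them
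$$\partial^\nu f(0)=(Z_1^{\nu_1}\cdots Z_D^{\nu_D}f)(0).$$

Recall $\W_k$ from the proof of Lemma~\ref{lemma:word}. We claim that for $k\le N$ it is the span of the $\partial^\nu$ of weight at most $k$. These belong to $\W_k$ by the last display.

Conversely, consider a functional $f\mapsto(Y_1\cdots Y_jf)(0)$ with $Y_i\in\g_{k_i}$ and $\sum_ik_i\le k$. We use induction on $j$, the case $j=0$ being clear. Exchanging two adjacent factors changes the product by a shorter one of the same kind, since $[\g_a,\g_{a'}]\subset\g_{a+a'}$. So we may reorder factors freely. Write each $Y_i$ as a linear combination of the $Z$'s of weight at most $k_i$, plus a field in $\g_{k_i}$ that vanishes at $0$, and expand. A term with a vanishing field becomes zero when that field is moved to the far left. Every other term can be reordered into some $\partial^\nu$ of weight at most $k$. This proves the claim.

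It follows that $\W_{w_i-1}$ annihilates the function $z_i$. By the definition of these spaces, $\W_{w_i-1}$ also annihilates $hz_i$, and if $w_i\ge2$ then $\W_{w_i-2}$ annihilates $\xi_xz_i$. By the claim, these are the required statements about orders.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Pick $\kappa$ with $1/(2\alpha)<\kappa<1/(2a)$. Then $\Lambda_k<\kappa k$ for all $k\ge1$. Pick $N$ so that $\kappa(N+1)$ exceeds the real part of every eigenvalue of $J$, and take the coordinates of Lemma~\ref{lemma:coords}. Define $\zeta>0$ by $2\zeta=1/2-a\kappa$, and let
$$\rho_n=\gamma^{1/2-\zeta}e^{\kappa t_n}.$$
While $t_n\le a\ln(1/\gamma)$, we have $\rho_n\le\gamma^\zeta$ and $\gamma/\rho_n^2\le\gamma^{2\zeta}$.

Let $h^\rho$ and $\xi_x^\rho$ be the fields $h$ and $\xi_x$ written in the variables $y_i=z_i/\rho^{w_i}$. By Lemma~\ref{lemma:coords} and Taylor's theorem, in $C^1$ on $\|y\|\le2$ and uniformly in $x$,
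$$h^\rho=\widehat h+O(\rho),\qquad\xi_x^\rho=O(1/\rho).$$
Here $\widehat h_i$ is the part of the Taylor series of $h_i$ that has weight exactly $w_i$. We have $\widehat h(0)=0$, and $\nabla\widehat h(0)$ is block diagonal by weight. Its block of weight $k\le N$ is the map induced by $J$ on $E_k/E_{k-1}$, and its last block is the map induced on the quotient by $E_N$.

Let $W=\mbox{diag}(w_i)$. By our choices, all eigenvalues of $\nabla\widehat h(0)-\kappa W$ have negative real part. So there are a positive definite quadratic form $Q$ and $q_o>0$ such that
$$Q(y)\le q_o\ \implies\ \|y\|\le1\mbox{\ \ and\ \ }\nabla Q(y)\cdot(\widehat h(y)-\kappa Wy)\le0.$$

Let $Y_n$ be $\theta_n$ in the variables of scale $\rho_n$, and suppose $Q(Y_{n-1})\le q_o$. With $\rho=\rho_{n-1}$, the next step flows for time $\gamma_n+O(\gamma_n^2)$ along a field of $C^1$ norm $O(1/\rho)$. The change of scale then multiplies by $e^{-\kappa\gamma_nW}$. Hence
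\begin{equation}
Y_n=Y_{n-1}+\gamma_n\big(\widehat h(Y_{n-1})-\kappa WY_{n-1}+\xi^\rho_{X_n}(Y_{n-1})\big)+O(\gamma_n\rho+\gamma_n^2/\rho^2). \label{eq:rescaled}
\end{equation}
Write $\F_n=\sigma(X_1,\ldots,X_n)$. Since the noise has mean zero,
$$\E[Q(Y_n)\mid\F_{n-1}]\le Q(Y_{n-1})+O(\gamma_n\gamma^\zeta).$$
Stop the process when $Q$ first exceeds $q_o$. As $Y_0=0$, Markov's inequality shows that this occurs by time $a\ln(1/\gamma)$ with probability $O(\gamma^\zeta\ln(1/\gamma))$. Otherwise $\|\theta_n\|=O(\rho_n)=O(\gamma^\zeta)$ throughout.

If $\Lambda_2$ is the largest real part of any eigenvalue of $J$, we can take $N=1$. All weights are then at most $2$, so an arbitrary $O(\gamma_n^2)$ term rescales to $O(\gamma_n^2/\rho^2)$. Thus (\ref{eq:rescaled}) holds for every algorithm.

\section{Almost-sure convergence}

\subsection{Proof of Theorem~\ref{thm:as}}

For (a), apply Theorem~\ref{thm:main}(a) with $\eta=1$ and $\delta=1/2$. Each equilibrium with finite exponent is the center of an open ball with the following property: from any state, at any sufficiently late step, the process is outside the ball within a deterministic finite number of steps with probability at least $1/2$. By the Markov property, the probability of remaining in that ball from some step onward is zero. Countably many of these balls cover all such equilibria.

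For (b), we use Nagano's theorem \cite{N66}: given a Lie algebra of analytic vector fields, through each point there is a submanifold whose tangent space, at each of its points, is the set of values of the algebra there. Applied to the algebra generated by the $H_x$, it gives a local submanifold through $p$ with tangent space $E_\infty$. Every $H_x$ is tangent to it, and hence so is $h$. The eigenvalues of $J$ on $E_\infty$ have negative real part, so $p$ is a sink.

In coordinates on the submanifold, choose a positive definite quadratic form $Q$ with $hQ\le-cQ$ on a small set $\{Q\le q_o\}$, where $c>0$. We may assume $\sum_n\gamma_n^2$ is small. An algorithm that follows its fields stays on the submanifold until it leaves this set, and until then
$$\E[Q(\theta_n)\mid\F_{n-1}]\le(1-c\gamma_n)Q(\theta_{n-1})+O(\gamma_n^2).$$
By stopping and Markov's inequality, it ever leaves with probability $O(\sum_n\gamma_n^2)$. Otherwise, by supermartingale convergence, $Q(\theta_n)$ has a limit and $\sum_n\gamma_nQ(\theta_{n-1})<\infty$. Since (A4) implies $\sum_n\gamma_n=\infty$, the limit is zero.

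\subsection{Proof of Theorem~\ref{thm:sgd}}

By Theorem~\ref{thm:as}(a), it is enough to show convergence to a critical point. We have
$$f(\theta_n)=f(\theta_{n-1})-\gamma_n\|h(\theta_{n-1})\|^2+\gamma_nU_n+O(\gamma_n^2),$$
where the $U_n$ are bounded martingale differences. The series $\sum_nn^{1/4}\gamma_nU_n$ converges almost surely, so the tail sums of the last two terms are $O(n^{-1/4})$. Here and below, constants may depend on the realization. Since $f$ is bounded, $\sum_n\gamma_n\|h(\theta_{n-1})\|^2$ is finite and $f(\theta_n)$ has a limit $f_\infty$. Moreover,
$$u_n:=n^{-1/4}+\sum_{i>n}\gamma_i\|h(\theta_{i-1})\|^2=f(\theta_n)-f_\infty+O(n^{-1/4}).$$

The {\L}ojasiewicz inequality \cite{L65}, together with compactness, gives $1<s<2$ such that $|f-f_\infty|^s\le C\|\nabla f\|^2$ near the level set $\{f=f_\infty\}$. So for large $n$ and some $c',c''>0$,
$$u_n-u_{n+1}\ \ge\ c'\gamma_{n+1}\big(\|h(\theta_n)\|^2+n^{-1/4}\big)\ \ge\ c''\gamma_{n+1}u_n^s.$$
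Thus $u_n^{1-s}$ grows at least linearly in $t_n$, and $u_n=O(t_n^{-1/(s-1)})$. By Cauchy--Schwarz, the sum of $\gamma_n\|h(\theta_{n-1})\|$ over $2^j\le t_n<2^{j+1}$ is $O(2^{j/2}2^{-j/(2s-2)})$. This is summable in $j$, because $s<2$.

Now embed the manifold smoothly in a Euclidean space. The drift terms and second-order terms of $\theta_n-\theta_{n-1}$ are absolutely summable, and the noise terms form a convergent martingale. So $\theta_n$ converges. The limit is critical because $\sum_n\gamma_n=\infty$.

\subsection{Proof of Theorem~\ref{thm:pca}}

The state space is the Grassmannian, which we identify with the rank-$k$ orthogonal projections $P$. A matrix $B$ acts on subspaces by $e^{sB}$, and so induces the field $(I-P)BP+PB^T(I-P)$. Commutators of matrices induce brackets of fields, up to sign, and the fields of all matrices span every tangent space. The update field $H_x$ is induced by $xx^T$, and $h$ is the gradient of $\tr(AP)$.

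Assume (i). We show that the Lie algebra $\g$ generated by the matrices $xx^T$ contains all matrices. Suppose it contains all matrices whose row and column spaces lie in a nonzero subspace $E$. This is true when $E$ is the line through a nonzero $x\in\X$. If $E\ne\R^d$, then (i) provides $x=y+z\in\X$ with $y\in E$ and $z\in E^\bot$ both nonzero. The projection $\Pi$ onto $E$ belongs to $\g$, and
$$[\Pi,xx^T]=yz^T-zy^T,\qquad[\Pi,[\Pi,xx^T]]=yz^T+zy^T.$$
Hence $yz^T$ and $zy^T$ are in $\g$, and so is $zz^T=xx^T-yy^T-yz^T-zy^T$. Commutators with matrices supported on $E$ replace $y$ by any vector of $E$. We can therefore enlarge $E$ to $E+\R z$, and continue until $E=\R^d$.

Theorem~\ref{thm:sgd} now applies with $f(P)=-\tr(AP)$. The critical points are the subspaces spanned by $k$ eigenvectors of $A$. At such a point $J$ has eigenvalues $\lambda_j-\lambda_i$, with eigenvector $i$ inside the subspace and $j$ outside it. Since $\lambda_k>\lambda_{k+1}$, these are all nonpositive only at the top eigenspace. This proves (ii). Statement (iii) follows by conditioning on the preliminary sample.

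Conversely, suppose the support lies in $E\cup E^\bot$. Then $A$ preserves $E$ and $E^\bot$, and the data span both. The top eigenspace has the form $U\oplus U'$ with $U\subset E$ and $U'\subset E^\bot$. The updates preserve this form, together with the dimensions of the two summands. With positive probability, the first $k$ points are linearly independent and exactly $j$ of them lie in $E$, for any $j$ with
$$\max(0,\ k-\dim E^\bot)\le j\le\min(k,\ \dim E).$$
There are at least two such $j$, since $1\le k<d$ and $0<\dim E<d$. One of them differs from $\dim U$, and so (iii) fails.

\subsection{The graph distribution}
\label{app:graph}

At the equilibrium $e_j$ of Section~\ref{sec:example}, we have $Je_i=(a_i-a_j)e_i$ for $i\ne j$. To confirm (\ref{eq:graph}), it suffices to show that
$$E_m=\mbox{span}\{e_i:1\le\dist(i,j)\le m\}.$$
The matrix $A$ is diagonal, and each noise matrix $xx^T-A$ links only adjacent vertices. So a commutator with at most $m$ noise factors sends $e_j$ to a vector supported within distance $m$ of $j$.

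For the other inclusion, take a shortest path $j=i_0,i_1,\ldots,i_l$ with $1\le l\le m$. Each matrix $S_t=e_{i_t}e_{i_{t-1}}^T+e_{i_{t-1}}e_{i_t}^T$ is half the difference of two noise matrices. Put $B_1=S_1$ and $B_t=[S_t,B_{t-1}]$. Since $S_te_j=0$ for $t\ge2$, induction gives $B_te_j=e_{i_t}$. Hence $e_{i_l}\in E_m$.

\end{document}
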